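\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\torus}{\mathbb{R}^d/\mathbb{R}\mathbf{1}}
\newcommand{\dtr}{d_{\rm tr}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tconv}{tconv}
\DeclareMathOperator{\aff}{aff}

\title{The Error of Best-fit Tropical Linear Spaces\\ to a Gaussian Distribution with Arbitrary Covariance:\\ Two-sided Bounds from a Nonlinear Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

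\begin{abstract}
Tropical principal component analysis (PCA) fits a tropical linear space or a tropical polytope to data by minimizing the mean tropical distance. Miura and Yoshida studied it for Gaussian distributions with special covariances and left general correlations open. We bound the optimal error from both sides for every Gaussian distribution, with constants that depend neither on the covariance nor on the number of variables. The role of the tail of the covariance spectrum is played by a number $\Lambda_m$, an average of eigenvalues of explicit nonlinear operators. Every tropical linear space of rank $m$ has mean error at least $\Lambda_m$. Conversely, for $0<\varepsilon\le1$, the optimal error of tropical polytopes with $O(m^{1+\varepsilon}/\varepsilon)$ vertices, and hence of Stiefel tropical linear spaces of that rank, is $O(\Lambda_m/\varepsilon)$. The factor $1/\varepsilon$ in this error bound cannot be improved. For Gaussian distributions the same bound, in the tropical metric, also holds for classical affine spaces of dimension $O(m^{1+\varepsilon})$ and for partitions of the variables into $O(m^{2+\varepsilon})$ clusters. We deduce bounds for Gaussian mixtures and a comparison with generic chaining. For periodic Mat\'ern-type fields of smoothness $\alpha$ in $k$ dimensions, we show that the optimal rate of tropical PCA is $m^{-\min\{\alpha,2\}/k+o(1)}$.
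\end{abstract}

\section{Introduction}

For a Gaussian distribution, classical principal component analysis (PCA) is completely understood. The best-fit affine space is spanned by the leading eigenvectors of the covariance matrix, and its mean squared error is the sum of the remaining eigenvalues. One therefore knows which distributions can be compressed, and how many components a given accuracy requires.

Yoshida, Zhang and Zhang \cite{YZZ} introduced two versions of PCA over the tropical projective torus $\torus$. Both measure residuals by the tropical metric. One fits a \emph{tropical polytope} with a given number of vertices, and has been applied to phylogenomics \cite{PYZ}. The other fits a \emph{Stiefel tropical linear space} \cite{FR} of a given dimension. Exact results on best-fit tropical linear spaces mostly concern hyperplanes. The paper \cite{YZZ} treats samples of $d$ points, and Akian, Gaubert, Qi and Saadi \cite{AGQS} express the smallest possible maximal residual through the spectral radius of a Shapley operator. A hyperplane, however, removes only one dimension.

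Miura and Yoshida \cite{MY} began the study of tropical linear spaces of arbitrary dimension fitted to Gaussian distributions and their mixtures. For the covariance $\sigma^2I$, and for one family of block-correlated covariances, they bounded the mean residual by a constant times $\sigma\sqrt{\log d}$. These bounds do not improve as the dimension of the fitted space grows. In their discussion they raise the problem of general correlations. This is the case that matters for dimensionality reduction, since correlation is what PCA is meant to exploit.

In this paper we treat an arbitrary covariance matrix. We identify a quantity that governs the optimal error in every rank, and we construct Stiefel tropical linear spaces that nearly attain it. The optimal error for $\mu+\sigma X$ is $\sigma$ times that for $X$, so the results include the small-variance regime of \cite{MY}.

Section~\ref{sec:basics} recalls the tropical objects that we need. Section~\ref{sec:spectrum} defines the tropical spectrum and proves the lower bound. Section~\ref{sec:gauss} proves the upper bound for Gaussian distributions and their mixtures. Section~\ref{sec:classical} compares tropical and classical linear spaces. Section~\ref{sec:rates} computes rates and examines the sharpness of the bounds.

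\subsection{Contribution}

For a random vector $X$ in $\RR^d$ and $0<u<1$, consider the map $\mathcal T_u:\RR^d\to\RR^d$ given by
\[
(\mathcal T_u\omega)_i=\text{the $u$-quantile of }\ \max_j(X_j+\omega_j)-X_i .
\]
There is exactly one number $\lambda(u)$ for which $\mathcal T_u\omega=\omega+\lambda(u)\mathbf 1$ has a solution. Put $\Lambda_m=\int_0^1\lambda(u/m)\,du$. Let $R_m$ and $S_m$ be the optimal mean errors of tropical linear spaces and of Stiefel tropical linear spaces of rank at most $m$. Let $P_m$ be that of tropical polytopes with at most $m$ vertices. Our main result (Theorem~\ref{thm:main}) states that, for every Gaussian $X$, every $m\ge1$ and every $0<\varepsilon\le1$,
\[
\Lambda_m\le R_m\le S_m\le P_m
\qquad\text{and}\qquad
P_N\le\frac C\varepsilon\,\Lambda_m\quad\text{for } N\ge\frac{200}{\varepsilon}\,m^{1+\varepsilon},
\]
where $C$ is a universal constant. All but $O(m)$ vertices of our polytope are independent Gaussian vectors centered at a multiple of the eigenvector $\omega$. Thus, on Gaussian data and up to the stated losses, the two versions of tropical PCA are equally powerful. Allowing all tropical linear spaces, realizable or not, gains nothing more.

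The same method shows that classical affine spaces of dimension $O(m^{1+\varepsilon})$ fit a Gaussian distribution within a factor $C/\varepsilon$ of every tropical linear space of rank $m$, even though the error is measured tropically (Theorem~\ref{thm:classical}). It places $R_m$ between two tails of Talagrand's chaining functional (Corollary~\ref{cor:chaining}). It also gives the rate of tropical PCA for periodic Mat\'ern-type fields, which stops improving at smoothness two (Theorem~\ref{thm:fields}). The exponent $2/k$ appears in the work of Gaubert, McEneaney and Qu \cite{GMQ} on max-plus approximation by quadratic functions with a fixed Hessian. Our lower bound applies to every choice of basis functions, and indeed to every tropical linear space.

These results concern the optimal error and nearly optimal spaces. We do not determine exact minimizers.

\section{Basics of Tropical Linear Spaces and Tropical Polytopes}\label{sec:basics}

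We use the max-plus convention and refer to \cite{MS} for background. A subset of $\torus$ is identified with its preimage in $\RR^d$, and $[d]=\{1,\dots,d\}$. Unless stated otherwise, $C$ and $c$ are positive universal constants that may change from line to line.

\begin{definition}[Tropical Metric and Deficit]
For $x\in\RR^d$ and nonempty $B\subseteq[d]$, let $\osc_B(x)=\max_{i\in B}x_i-\min_{i\in B}x_i$, and let $\osc=\osc_{[d]}$. The \emph{tropical distance} is $\dtr(x,y)=\osc(x-y)$. The \emph{deficit} of the $i$-th coordinate is
\[
\Delta_i(x)=\max_jx_j-x_i\ge0 .
\]
Note that $|\Delta_i(x)-\Delta_i(y)|\le\dtr(x,y)$.
\end{definition}

\begin{definition}[Tropical Linear Space]
Let $1\le m\le d$. A \emph{tropical Pl\"ucker vector of rank $m$} is a map $p$ from the $m$-subsets of $[d]$ to $\RR\cup\{-\infty\}$ that satisfies the tropical Pl\"ucker relations and is not identically $-\infty$. Its \emph{tropical linear space} consists of those $y\in\RR^d$ for which
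\[
\max_{i\in\tau}\{p(\tau\setminus\{i\})+y_i\}
\]
is attained at least twice, for each $(m+1)$-subset $\tau\subseteq[d]$. We consider only nonempty such spaces. They are closed and have dimension $m-1$ in $\torus$. If $p$ is the vector of maximal tropical minors of an $m\times d$ matrix $A$, the space is the \emph{Stiefel tropical linear space} $L(A)$. For $m=d$ it is all of $\torus$.
\end{definition}

\begin{definition}[Tropical Polytope]
For $v^1,\dots,v^N\in\RR^d$, the \emph{tropical polytope} $\tconv(v^1,\dots,v^N)$ is the set of coordinatewise maxima $\max_a(b_a\mathbf 1+v^a)$ with $b\in\RR^N$. We call the $v^a$ its vertices, even if some are redundant.
\end{definition}

The space $L(A)$ of a real matrix $A$ contains the tropical polytope spanned by the rows of $A$ \cite{FR}. The next two lemmas are also standard.

\begin{lemma}\label{lm:circuit}
Let $L$ be a tropical linear space of rank $m$, and let $\tau\subseteq[d]$ have $m+1$ elements. There is $c^\tau\in(\RR\cup\{-\infty\})^\tau$, not identically $-\infty$, such that $\max_{i\in\tau}(c^\tau_i+y_i)$ is attained at least twice for every $y\in L$.
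\end{lemma}

\begin{proof}
Among the sets $B$ with $p(B)$ finite, choose one maximizing $|B\cap\tau|$, and pick $i\in\tau\setminus B$. In the defining condition for $B\cup\{i\}$, the coefficient of $y_i$ is finite. By maximality, the coefficient of $y_j$ is $-\infty$ for every $j\in B\setminus\tau$.
\end{proof}

\begin{lemma}\label{lm:proj}
For every $x\in\RR^d$,
\[
\dtr\bigl(x,\tconv(v^1,\dots,v^N)\bigr)\le\max_i\min_a\Delta_i(v^a-x).
\]
\end{lemma}

\begin{proof}
Take $b_a=-\max_j(v^a_j-x_j)$ and $y=\max_a(b_a\mathbf 1+v^a)$. Then $x_i-y_i=\min_a\Delta_i(v^a-x)\ge0$.
\end{proof}

\begin{example}\label{ex:partition}
For a partition $\Pi$ of $[d]$, put $Z_\Pi(x)=\max_{B\in\Pi}\osc_B(x)$. This is the tropical distance from $x$ to the space of vectors that are constant on each block. For $H>0$ and $B\in\Pi$, let $w^B$ equal $0$ on $B$ and $-H$ elsewhere. Then
\begin{equation}\label{eq:block}
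\Delta_i(w^B-x)\le Z_\Pi(x)+(\osc(x)-H)_+\qquad(i\in B).
\end{equation}
\end{example}

\section{Best-fit Tropical Linear Space and the Tropical Spectrum}\label{sec:spectrum}

In this section $X$ is any integrable random vector in $\RR^d$.

\begin{definition}[Best-fit Errors]
We write $R_m$ for the infimum of $\EE\,\dtr(X,L)$ over tropical linear spaces $L$ of rank at most $m$. We write $S_m$ for the infimum over Stiefel tropical linear spaces of rank at most $m$, and $P_m$ for the infimum over tropical polytopes with at most $m$ vertices. Thus $R_m\le S_m\le P_m$.
\end{definition}

For a real random variable $Y$ and $0<u<1$, let $q_u(Y)$ be its lower $u$-quantile. Thus $q_u(Y)\le r$ if and only if $\PP(Y\le r)\ge u$. The operator from the introduction is
\[
(\mathcal T_u\omega)_i=q_u\bigl(\max_j(X_j+\omega_j)-X_i\bigr)=\omega_i+q_u\bigl(\Delta_i(X+\omega)\bigr).
\]
The following lemma is an instance of nonlinear Perron--Frobenius theory \cite{GG}.

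\begin{lemma}\label{lm:eigen}
There are $\omega^*\in\RR^d$ and a unique number $\lambda(u)$ with $\mathcal T_u\omega^*=\omega^*+\lambda(u)\mathbf 1$. For every $\omega\in\RR^d$,
\begin{equation}\label{eq:CW}
\min_iq_u\bigl(\Delta_i(X+\omega)\bigr)\le\lambda(u)\le\max_iq_u\bigl(\Delta_i(X+\omega)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The map $\mathcal T_u$ preserves order and commutes with adding constants, so it is nonexpansive in the maximum norm. The number $(\mathcal T_u\omega)_i-\max_j\omega_j$ lies between $q_u(\min_jX_j-X_i)$ and $q_u(\max_jX_j-X_i)$. Hence $\mathcal T_u$ induces a continuous self-map of $\torus$ with bounded image, and Brouwer's theorem gives $\omega^*$ and $\lambda(u)$.

Given $\omega$, add a constant so that $\omega\ge\omega^*$ with equality at some $i$. Then $(\mathcal T_u\omega)_i-\omega_i\ge\lambda(u)$. This is the right inequality in \eqref{eq:CW}, and the left one is symmetric. Uniqueness follows from \eqref{eq:CW}.
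\end{proof}

\begin{definition}[Tropical Spectrum]
The \emph{tropical spectrum} of $X$ is the function $\lambda:(0,1)\to[0,\infty)$. For an integer $m\ge1$ we put
\[
\Lambda_m=\int_0^1\lambda(u/m)\,du .
\]
\end{definition}

By \eqref{eq:CW}, $\lambda$ is nondecreasing. Like the best-fit errors, it does not change when $X$ is translated. Monotonicity gives
\begin{equation}\label{eq:half}
\lambda\bigl(1/(2m)\bigr)\le2\Lambda_m,\qquad\text{and}\qquad\Lambda_m\le\lambda(1/m)\ \text{ if } m\ge2 .
\end{equation}

\begin{remark}
The number $\Delta_i(x+\omega)$ is the tropical distance from $x$ to the $i$-th sector of the tropical hyperplane with normal vector $\omega$. So $\lambda(u)\le r$ means that, for some hyperplane, the $r$-neighborhood of every sector has probability at least $u$. The case $r=0$, $u=1/d$ is the even splitting property of tropical medians \cite{CJ}.

If $r\ge\lambda(u)$, a suitable $\omega$ is the limit of the iteration $\omega\mapsto\max\{\omega,\mathcal T_u\omega-r\mathbf 1\}$ started at $0$. Indeed, the iterates increase and stay below any nonnegative eigenvector.
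\end{remark}

\begin{example}
Suppose that the law of $X$ is invariant under a transitive group of permutations of the coordinates. Then $\omega^*=0$ is an eigenvector. Hence $\lambda(u)$ is the smallest $r$ for which the expected fraction of coordinates within $r$ of the maximum is at least $u$.
\end{example}

\begin{theorem}\label{thm:lower}
Let $L$ be a tropical linear space of rank at most $m$. Then $q_u(\dtr(X,L))\ge\lambda(u/m)$ for all $0<u<1$. Consequently $R_m\ge\Lambda_m$.
\end{theorem}

\begin{proof}
Since $\lambda$ is nondecreasing, we may assume that the rank is $m$. Let $r=q_u(\dtr(X,L))$ and suppose that $r<\lambda(u/m)$. If $\omega$ is an eigenvector of $\mathcal T_{u/m}$, then
\begin{equation}\label{eq:greedy}
\PP(\dtr(X,L)\le r)\ge u,\qquad\PP(\Delta_i(X+\omega)\le r)<u/m\quad\text{for all } i .
\end{equation}

We choose points $y^1,\dots,y^{m+1}\in L$ and indices $i_1,\dots,i_{m+1}$ in turn. At step $a$, at most $m$ indices have been chosen. By \eqref{eq:greedy} there is a point $x$ with $\dtr(x,L)\le r$ and $\Delta_{i_l}(x+\omega)>r$ for all $l<a$. Take $y^a\in L$ within distance $r$ of $x$, normalized so that $z^a=y^a+\omega$ has maximum $0$. Let $i_a$ attain this maximum. Then
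\[
z^a\le0,\qquad z^a_{i_a}=0,\qquad z^a_{i_l}<0\quad(l<a).
\]
In particular the indices are distinct.

Let $\tau=\{i_1,\dots,i_{m+1}\}$, take $c^\tau$ from Lemma~\ref{lm:circuit}, and put $b_l=c^\tau_{i_l}-\omega_{i_l}$. Let $a$ be the largest index at which $b$ is maximal. We have $c^\tau_{i_l}+y^a_{i_l}=b_l+z^a_{i_l}$. This equals $b_a$ for $l=a$. It is smaller for $l<a$ because $z^a_{i_l}<0$, and for $l>a$ because $b_l<b_a$. This contradicts Lemma~\ref{lm:circuit}.

Integrating over $u$ gives the last claim.
\end{proof}

\section{Gaussian distribution with general covariance fitted by Stiefel tropical linear spaces over $\torus$}\label{sec:gauss}

Now let $X$ be Gaussian, with a covariance matrix that may be singular. After a translation we can write
\[
X_i=X_i(g)=\langle g,t_i\rangle,
\]
where $t_1,\dots,t_d\in\RR^d$ and $g$ has the standard Gaussian law $\gamma$ on $\RR^d$. Distances between indices refer to the Euclidean distance $|t_i-t_j|$, which is the standard deviation of $X_i-X_j$. A set of indices is \emph{$\delta$-separated} if its pairwise distances are at least $\delta$.

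We use three known inequalities.
\begin{itemize}
\item[(G1)] \emph{Concentration} \cite[Chapter 5]{BLM}. If $f$ is a $\delta$-Lipschitz function of a standard Gaussian vector, then $\EE e^{s(f-\EE f)}\le e^{s^2\delta^2/2}$ for all real $s$. Hence $\operatorname{Var}f\le\delta^2$, and $\PP(f\le r)\ge1/M$ implies $\EE f\le r+\delta\sqrt{2\log M}$. For $n$ such functions, $\EE\max_lf_l\le\max_l\EE f_l+\delta\sqrt{2\log n}$.
\item[(G2)] \emph{Ball's functional Santal\'o inequality} (see \cite{AKM}). Let $\psi$ be an even convex function on $\RR^d$ with $0<\int e^{-\psi}<\infty$, and let $\psi^*$ be its Legendre transform. Then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$.
\item[(G3)] \emph{Reverse hypercontractivity} \cite{Borell,MORSS}. Let $g'$ be an independent copy of $g$, let $0\le\theta<1$, and put $g^*=\pm\theta g+\sqrt{1-\theta^2}\,g'$. Then $\PP(g\in A,\ g^*\in B)\ge(\gamma(A)\gamma(B))^{1/(1-\theta)}$ for all Borel sets $A,B$.
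\end{itemize}

Whenever $M$, $r$ and $\omega$ occur in this section or the next, $M\ge2$ is an integer, $r>0$, and $\omega\in\RR^d$ satisfies
\begin{equation}\label{eq:H}
\PP\bigl(\Delta_i(X+\omega)\le r\bigr)\ge\frac1M\qquad\text{for all } i\in[d].\tag{H}
\end{equation}
An eigenvector of $\mathcal T_{1/M}$ satisfies \eqref{eq:H} for every $r>\lambda(1/M)$.

Condition \eqref{eq:H} concerns one coordinate at a time, and a rare event for each. To use Lemma~\ref{lm:proj} we must control all coordinates at once, for a typical value of $X$. We first reduce the $d$ coordinates to a number that is polynomial in $M$. We then use (G3) to pass from rare values of $X$ to typical ones.

\subsection{Clustering the coordinates}

\begin{lemma}\label{lm:local}
Assume \eqref{eq:H}. Let $\Pi$ be a partition of $[d]$ into $n$ blocks of diameter at most $\delta$. Then $Z_\Pi(X)$ is a $\delta$-Lipschitz function of $g$, and
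\[
Z_\Pi(\omega)\le r+\delta\sqrt{2\log M},\qquad
\EE Z_\Pi(X)\le2r+2\delta\sqrt{2\log M}+\delta\sqrt{2\log n}.
\]
\end{lemma}

\begin{proof}
Each $\osc_B(X)$ is a maximum of functions $\langle g,t_i-t_j\rangle$ with $i,j\in B$, so it is $\delta$-Lipschitz. For $i,j$ in one block, \eqref{eq:H} gives $X_j-X_i+\omega_j-\omega_i\le r$ with probability at least $1/M$. The first bound follows from (G1).

For a block $B$, let $i$ minimize $\omega$ on $B$. If $\Delta_i(X+\omega)\le r$, then $\max_{j\in B}(X_j-X_i)\le r$. By symmetry and (G1),
\[
\EE\osc_B(X)=2\,\EE\max_{j\in B}(X_j-X_i)\le2r+2\delta\sqrt{2\log M}.
\]
Apply (G1) once more to the maximum over the blocks.
\end{proof}

\begin{lemma}\label{lm:coarse}
Assume \eqref{eq:H}. There is a partition $\Pi_0$ with at most $2M$ blocks such that $(\EE Z_{\Pi_0}(X)^2)^{1/2}\le CM^3r$.
\end{lemma}

\begin{proof}
Let $E_i$ be the event in \eqref{eq:H}. On $E_i\cap E_j$ we have $|X_i-X_j+\omega_i-\omega_j|\le r$, so $\PP(E_i\cap E_j)\le r/|t_i-t_j|$. If some $2M$ indices were $2M^2r$-separated, the union of their events would have probability at least
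\[
2-\binom{2M}{2}\frac1{2M^2}>1 .
\]
So a maximal $2M^2r$-separated set has fewer than $2M$ elements. Assigning each index to a nearest element gives blocks of diameter at most $4M^2r$. Now use Lemma~\ref{lm:local} and the variance bound in (G1).
\end{proof}

This partition has a large error, and we will use it only on an event of small probability. For a finer partition we need a small ball estimate. Relations between small ball probabilities and metric entropy go back to Kuelbs and Li \cite{KL}; see \cite{Mourtada} for recent results. The integral $W$ below is a rescaled Wills functional, and the idea of applying (G2) to it appears in \cite{AHY}.

\begin{lemma}\label{lm:smallball}
Let $n\ge2$ and $\delta>0$, and let $F\subseteq[d]$ be a nonempty $\delta$-separated set with $|F|\le n$. Put $\beta=\sqrt{8\log n}/\delta$. Then, for all $s\ge0$,
\[
|F|\;\PP(\osc_F(X)\le s)\le2e^{\beta s}.
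\]
\end{lemma}

\begin{proof}
Let $D$ be the convex hull of the points $\beta(t_i-t_j)$ with $i,j\in F$, and let $\psi(y)=\dist(y,D)^2/2$. This function is even and convex, and $\psi^*(y)=|y|^2/2+\max_{z\in D}\langle y,z\rangle$. So (G2) reads
\[
W\cdot\EE e^{-\beta\osc_F(X)}\le1,\qquad W=(2\pi)^{-d/2}\int e^{-\psi}.
\]
Fix $i_0\in F$. The points $a_i=\beta(t_i-t_{i_0})$, $i\in F$, lie in $D$. Let $V_i$ be their Voronoi cells. Since $\psi(y)\le|y-a_i|^2/2$, we have $W\ge\sum_{i\in F}\PP(a_i+g\in V_i)$. Each wall of $V_i$ is at distance at least $\beta\delta/2$ from $a_i$, so
\[
\PP(a_i+g\notin V_i)\le\tfrac n2e^{-\beta^2\delta^2/8}=\tfrac12 .
\]
Thus $W\ge|F|/2$, and Markov's inequality finishes the proof.
\end{proof}

The next theorem says that well-separated coordinates cannot all have a fair chance of being nearly maximal, whatever drift $\omega$ is added. Unlike Sudakov's inequality, it involves neither $\EE\max_iX_i$ nor the diameter of the index set, and both may be arbitrarily large under \eqref{eq:H}. For bounds on the diameter of the set of near-maximizers, see \cite{Ota}.

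\begin{theorem}\label{thm:entropy}
Assume \eqref{eq:H}, and let $\delta>0$. If $[d]$ contains a $\delta$-separated set $F_0$ with $n$ elements, then
\[
\sqrt{\log n}\le\sqrt{\log(2M^2)}+\frac{16r}\delta .
\]
\end{theorem}

\begin{proof}
We may assume $n\ge2$. Let $X'$ and $X''$ be independent copies of $X$. Let $\nu$ be the number of $i\in F_0$ for which both $\Delta_i(X'+\omega)\le r$ and $\Delta_i(X''+\omega)\le r$. Then $\EE\nu\ge n/M^2$.

The vectors $X^\pm=(X'\pm X'')/2$ are independent, and $\sqrt2X^-$ has the law of $X$. For every index $j$,
\begin{equation}\label{eq:sum}
\Delta_j(X'+\omega)+\Delta_j(X''+\omega)=2\Delta_j(X^++\omega)+\kappa,
\end{equation}
where
\[
\kappa=\max_l(X'_l+\omega_l)+\max_l(X''_l+\omega_l)-2\max_l(X^+_l+\omega_l)\ge0
\]
does not depend on $j$. Let $F=\{j\in F_0:\Delta_j(X^++\omega)\le r\}$. This set depends only on $X^+$.

Suppose $\nu>0$. By \eqref{eq:sum}, every index counted by $\nu$ lies in $F$, and $\kappa\le2r$. Hence the left side of \eqref{eq:sum} is at most $4r$ for \emph{every} $j\in F$. Up to a term independent of $j$, we have $2X^-_j=\Delta_j(X''+\omega)-\Delta_j(X'+\omega)$. Therefore $\osc_F(X^-)\le4r$.

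We have shown that $\nu\le|F|\cdot1\{\osc_F(X^-)\le4r\}$. Conditioning on $X^+$ and applying Lemma~\ref{lm:smallball} with $s=4\sqrt2\,r$ gives
\[
\frac n{M^2}\le2\exp\Bigl(\frac{16r}\delta\sqrt{\log n}\Bigr).
\]
Take logarithms, and use that $x^2\le a^2+bx$ implies $x\le a+b$ for $a,b\ge0$.
\end{proof}

\begin{corollary}\label{cor:fine}
Assume \eqref{eq:H}, and let $0<\eta\le1$. There is a partition $\Pi_\eta$ with at most $(2M^2)^{(1+\eta)^2}\le M^{12}$ blocks, each of diameter at most $32r/(\eta\sqrt{\log M})$, such that
\[
Z_{\Pi_\eta}(\omega)\le Cr/\eta,\qquad\EE Z_{\Pi_\eta}(X)\le Cr/\eta .
\]
\end{corollary}

\begin{proof}
Take a maximal $\delta$-separated set for $\delta=16r/(\eta\sqrt{\log(2M^2)})$, and assign each index to a nearest element. Apply Theorem~\ref{thm:entropy} and Lemma~\ref{lm:local}.
\end{proof}

\subsection{Stiefel tropical linear spaces with random rows}

Fix $0<\varepsilon\le1$ and put $\theta=\varepsilon/50$. Let $g^1,g^2,\dots$ be independent copies of $g$, also independent of $g$, and define
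\begin{equation}\label{eq:vertex}
v^a=\frac1\theta\Bigl(\omega+\sqrt{1-\theta^2}\,X(g^a)\Bigr).
\end{equation}

\begin{lemma}\label{lm:boost}
Assume \eqref{eq:H}. For $i\in[d]$, let $h_i(g)=\PP\bigl(\Delta_i(v^1-X)\le r/\theta\mid g\bigr)$. Then
\[
\PP\bigl(h_i(g)<M^{-1-\varepsilon/2}\bigr)\le M^{-20}.
\]
\end{lemma}

\begin{proof}
Put $g^*=-\theta g+\sqrt{1-\theta^2}\,g^1$, so that $\theta(v^1-X)=X(g^*)+\omega$. Then $h_i(g)=\PP(g^*\in B\mid g)$, where $B=\{z:\Delta_i(X(z)+\omega)\le r\}$ has $\gamma(B)\ge1/M$.

Let $A=\{h_i<M^{-1-\varepsilon/2}\}$, and suppose that $\gamma(A)>M^{-20}$. By (G3),
\[
M^{-1-\varepsilon/2}>\PP(g^*\in B\mid g\in A)\ge\gamma(A)^{\frac\theta{1-\theta}}\gamma(B)^{\frac1{1-\theta}}\ge M^{-1-\frac{21\theta}{1-\theta}}.
\]
This is impossible, since $21\theta/(1-\theta)=21\varepsilon/(50-\varepsilon)<\varepsilon/2$.
\end{proof}

\begin{lemma}\label{lm:construction}
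Assume \eqref{eq:H}, and let $n=\lceil20M^{1+\varepsilon/2}\log M\rceil$. Let $\mathcal P$ be the tropical polytope spanned by $v^1,\dots,v^n$ and by the vectors $w^B$, $B\in\Pi_0$, of Example~\ref{ex:partition}. If the parameter $H$ of these vectors is large enough, then
\[
\EE\,\dtr(X,\mathcal P)\le Cr/\varepsilon,
\]
where the expectation is over both $X$ and $\mathcal P$.
\end{lemma}

\begin{proof}
Let $\Pi_1$ be the partition of Corollary~\ref{cor:fine} with $\eta=1$, and write $Z=Z_{\Pi_1}$. Let $I$ contain one index from each of its blocks. Let $\mathcal F$ be the event that some $i\in I$ has $\Delta_i(v^a-X)>r/\theta$ for all $a\le n$. Conditionally on $g$, the vertices $v^a$ are independent. So Lemma~\ref{lm:boost} gives
\[
\PP(\mathcal F)\le M^{12}\Bigl(M^{-20}+\exp\bigl(-nM^{-1-\varepsilon/2}\bigr)\Bigr)\le2M^{-8}.
\]

Suppose that $\mathcal F$ does not occur. If $j$ lies in the block of $i\in I$, then
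\[
\Delta_j(v^a-X)\le\Delta_i(v^a-X)+Z(v^a)+Z(X).
\]
By Lemma~\ref{lm:proj} and \eqref{eq:vertex},
\begin{equation}\label{eq:good}
\dtr(X,\mathcal P)\le\frac1\theta\Bigl(r+Z(\omega)+\max_{a\le n}Z(X(g^a))\Bigr)+Z(X).
\end{equation}
By Corollary~\ref{cor:fine}, $Z(\omega)$ and $\EE Z(X)$ are at most $Cr$. Since $\log n\le C\log M$, (G1) gives
\[
\EE\max_{a\le n}Z(X(g^a))\le Cr+\frac{32r}{\sqrt{\log M}}\sqrt{2\log n}\le Cr .
\]
So the right side of \eqref{eq:good} has mean at most $Cr/\varepsilon$.

On $\mathcal F$ we use the vertices $w^B$. Choose $H$ so that $\EE(\osc(X)-H)_+^2\le r^2$. By Lemma~\ref{lm:proj}, \eqref{eq:block}, Lemma~\ref{lm:coarse} and the Cauchy--Schwarz inequality,
\[
\EE\bigl[1_{\mathcal F}\,\dtr(X,\mathcal P)\bigr]\le\sqrt2M^{-4}(CM^3r+r)\le Cr .\qedhere
\]
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a universal constant $C$ with the following property. Let $X$ be a Gaussian vector in $\RR^d$ with any mean and covariance, let $m\ge1$, and let $0<\varepsilon\le1$. Then
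\[
\Lambda_m\le R_m\le S_m\le P_m,
\]
and for every integer $N\ge200\,m^{1+\varepsilon}/\varepsilon$,
\[
R_N\le S_N\le P_N\le\frac C\varepsilon\,\Lambda_m .
\]
\end{theorem}

\begin{proof}
The first line is Theorem~\ref{thm:lower}. For the second, put $M=2m$, take any $r>\lambda(1/M)$, and let $\omega$ be an eigenvector of $\mathcal T_{1/M}$. Some realization of the polytope in Lemma~\ref{lm:construction} has mean error at most $Cr/\varepsilon$. Since $\log M\le2M^{\varepsilon/2}/\varepsilon$, its number of vertices is at most
\[
n+2M\le43M^{1+\varepsilon}/\varepsilon\le200\,m^{1+\varepsilon}/\varepsilon .
\]
Let $r$ decrease to $\lambda(1/M)$ and use \eqref{eq:half}.
\end{proof}

\begin{remark}
For $m\ge3$ we may take $\varepsilon=1/\log m$. Then $P_N\le C(\log m)\Lambda_m$ as soon as $N\ge550\,m\log m$.
\end{remark}

\subsection{Mixtures of Gaussian distributions}

\begin{corollary}\label{cor:mixture}
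Let $X$ be a mixture of $\ell$ Gaussian distributions with weights $w_1,\dots,w_\ell$ and arbitrary means and covariances. Let $\bar\Lambda_m=\sum_aw_a\Lambda^{(a)}_m$, where $\Lambda^{(a)}_m$ belongs to the $a$-th component and so depends only on its covariance. Then, for $0<\varepsilon\le1$ and integers $N\ge200\,m^{1+\varepsilon}/\varepsilon$,
\[
\bar\Lambda_m\le R_m\qquad\text{and}\qquad S_{\ell N}\le P_{\ell N}\le\frac C\varepsilon\,\bar\Lambda_m .
\]
\end{corollary}

\begin{proof}
The mean error for $X$ is the weighted average of the mean errors for the components. For the first inequality, apply Theorem~\ref{thm:lower} to each component. For the second, pool the vertices that Theorem~\ref{thm:main} provides for the components.
\end{proof}

\section{Gaussian distribution fitted by classical linear spaces over $\torus$}\label{sec:classical}

We now compare tropical PCA with two classical ways of reducing dimension. The error is still measured by the tropical metric.

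\begin{definition}[Classical Errors]
Let $K_n$ be the infimum of $\EE\,\dtr(X,V)$ over ordinary affine subspaces $V\subseteq\torus$ of dimension at most $n-1$. Let $Q_n$ be the minimum of $\EE Z_\Pi(X-\EE X)$ over partitions $\Pi$ of $[d]$ into at most $n$ blocks.
\end{definition}

Letting $H\to\infty$ in \eqref{eq:block} shows that $P_n\le Q_n$. The next lemma uses the maximal volume principle from matrix approximation \cite{GT}.

\begin{lemma}\label{lm:interp}
Assume \eqref{eq:H}. Let $0<\varepsilon\le1$ and $n=\lceil M^{1+\varepsilon}\rceil$. There is a set $J\subseteq[d]$ with $|J|\le n$ such that
\[
\dist\bigl(t_i,\aff\{t_j:j\in J\}\bigr)\le\frac{2r}{\varepsilon\sqrt{\log M}}\qquad\text{for all } i\in[d].
\]
\end{lemma}

\begin{proof}
If the affine hull of all the $t_i$ has dimension less than $n$, take an affine basis. Otherwise choose a set $J'$ of $n+1$ indices whose points span a simplex of maximal volume. Ties among the $X_j+\omega_j$, $j\in J'$, have probability zero. So some $s\in J'$ attains the maximum over $J'$ with probability at most $1/(n+1)$.

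Put $J=J'\setminus\{s\}$. Let $\hat t_s$ be the orthogonal projection of $t_s$ onto $\aff\{t_j:j\in J\}$, and let $\delta=|t_s-\hat t_s|>0$. By maximality of the volume, no $t_i$ is farther than $\delta$ from this affine space. It remains to bound $\delta$.

The variable $Y=\langle g,\hat t_s\rangle+\omega_s-\max_{j\in J}(X_j+\omega_j)$ is a function of the differences $X_j-X_{j'}$ with $j,j'\in J$. It is therefore independent of $\langle g,t_s-\hat t_s\rangle$. With $\Phi$ the standard normal distribution function, the choice of $s$ and \eqref{eq:H} give
\[
\EE\,\Phi(Y/\delta)\le\frac1{n+1},\qquad\EE\,\Phi\bigl((Y+r)/\delta\bigr)\ge\frac1M .
\]
For a standard normal $\xi$ and $\eta>0$, H\"older's inequality gives
\[
\Phi(z+a)=\EE\bigl[1_{\{\xi\le z\}}e^{-a\xi-a^2/2}\bigr]\le\Phi(z)^{1/(1+\eta)}e^{a^2/(2\eta)}.
\]
Take $\eta=\varepsilon/3$, so that $(1+\varepsilon)/(1+\eta)\ge1+\varepsilon/2$. By Jensen's inequality,
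\[
\frac1M\le M^{-1-\varepsilon/2}\exp\Bigl(\frac{3r^2}{2\varepsilon\delta^2}\Bigr).
\]
Hence $\delta^2\le3r^2/(\varepsilon^2\log M)$.
\end{proof}

\begin{theorem}\label{thm:classical}
For every Gaussian vector $X$, every $m\ge1$ and every $0<\varepsilon\le1$,
\[
K_n\le\frac C\varepsilon\Lambda_m\quad\text{if } n\ge4m^{1+\varepsilon},
\qquad\qquad
Q_n\le\frac C\varepsilon\Lambda_m\quad\text{if } n\ge23m^{2+\varepsilon}.
\]
In particular, both bounds hold with $R_m$ in place of $\Lambda_m$.
\end{theorem}

\begin{proof}
Put $M=2m$ and take any $r>\lambda(1/M)$. By \eqref{eq:half}, it suffices to prove the bounds with $Cr/\varepsilon$ on the right. For $Q_n$, use Corollary~\ref{cor:fine} with $\eta=\varepsilon/6$. The number of blocks is at most $(8m^2)^{1+\varepsilon/2}\le23m^{2+\varepsilon}$.

For $K_n$, take $J$ from Lemma~\ref{lm:interp}. Write the orthogonal projection of $t_i$ onto $\aff\{t_j:j\in J\}$ as $\hat t_i=\sum_{j\in J}b_{ij}t_j$ with $\sum_jb_{ij}=1$. The vector $\hat X=(\langle g,\hat t_i\rangle)_i$ lies in the column space of $(b_{ij})$. This space contains $\mathbf 1$ and has dimension at most $|J|\le n$.

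Let $g^\perp$ be the component of $g$ orthogonal to all $t_j-t_{j'}$ with $j,j'\in J$. Then $X-\hat X=X(g^\perp)$ modulo $\mathbf 1$. With $Z$ and $I$ as in the proof of Lemma~\ref{lm:construction},
\[
\dtr(X,\hat X)\le\osc_I(X-\hat X)+2Z(X(g^\perp)).
\]
Since $|I|\le M^{12}$, Lemma~\ref{lm:interp} and (G1) bound the mean of the first term by $Cr/\varepsilon$. Since $Z$ is convex and $g^\perp=\EE[g\mid g^\perp]$, we have $\EE Z(X(g^\perp))\le\EE Z(X)\le Cr$.
\end{proof}

\section{Convergence rates of best-fit tropical linear spaces}\label{sec:rates}

\subsection{Metric bounds and smooth fields}

We first estimate the best-fit error from the distances $|t_i-t_j|$ alone. For $n\ge0$, consider the tail of Talagrand's chaining functional,
\[
\Gamma_n=\inf\max_i\sum_{l\ge n}2^{l/2}\dist(t_i,T_l),
\]
where the infimum is over nonempty sets $T_l\subseteq\{t_1,\dots,t_d\}$ with $|T_l|\le2^{2^l}$. The majorizing measure theorem \cite[Chapter 2]{Talagrand} implies that $\Gamma_0\le C\,\EE\max_iX_i$ for every centered Gaussian vector. We use it only in the next corollary.

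\begin{corollary}\label{cor:chaining}
For every Gaussian vector, every $n\ge0$ and $m=2^{2^n}$,
\[
c\,\Gamma_{n+6}\le R_m\le S_m\le P_m\le C\,\Gamma_n .
\]
\end{corollary}

\begin{proof}
The upper bound is the usual chaining argument. Fix sets $T_l$ for which the sums are finite, and let $\pi_l(i)\in T_l$ be nearest to $t_i$. Then $\pi_l(i)=t_i$ for large $l$. For each $l$ there are at most $2^{2^{l+2}}$ nonzero vectors $z=\pi_{l+1}(i)-\pi_l(i)$. By a union bound, the supremum $G$ of $|\langle g,z\rangle|/(2^{l/2}|z|)$ over all $l$ and $z$ has $\EE G\le C$. Also
\[
|X_i-\langle g,\pi_n(i)\rangle|\le2G\sum_{l\ge n}2^{l/2}\dist(t_i,T_l).
\]
Partitioning $[d]$ into the fibers of $\pi_n$ gives $P_m\le Q_m\le C\Gamma_n$.

For the lower bound, apply Theorem~\ref{thm:classical} with $\varepsilon=1$. It gives a partition into at most $23m^3\le2^{2^{n+5}}$ blocks $B$, each with $\EE\osc_B(X)\le CR_m$. Apply the majorizing measure theorem in each block to obtain sets $T^B_l$. For $l\ge n+6$ put $T_l=\bigcup_BT^B_{l-1}$. Then $|T_l|\le2^{2^l}$, and these sets show that $\Gamma_{n+6}\le CR_m$.
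\end{proof}

This corollary determines the required rank only up to a power. The tropical spectrum gives exact exponents. For $\alpha>0$ and an integer $k\ge1$, consider the Mat\'ern-type field
\[
Y(s)=\sum_{\nu\in\ZZ^k\setminus\{0\}}|\nu|^{-\alpha-k/2}\bigl(g_\nu\cos2\pi\langle\nu,s\rangle+g'_\nu\sin2\pi\langle\nu,s\rangle\bigr),\qquad s\in(\RR/\ZZ)^k,
\]
with independent standard normal coefficients. It is stationary. By Kolmogorov's continuity criterion, applied to $Y$ and its derivatives, it has a version whose paths lie in the H\"older space $C^a$ for every $a<\alpha$.

\begin{theorem}\label{thm:fields}
Let $R^*_m$, $S^*_m$ and $P^*_m$ be the suprema of $R_m$, $S_m$ and $P_m$ for $X=(Y(s_1),\dots,Y(s_d))$, over all $d$ and all locations $s_i$. For fixed $\alpha$ and $k$, each of these three quantities equals
\[
m^{-\min\{\alpha,2\}/k+o(1)}\qquad(m\to\infty).
\]
\end{theorem}

\begin{proof}
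In this proof constants may depend on $\alpha$, $k$, $a$ and $\varepsilon$.

\emph{Upper bound.} Fix $0<a<\min\{\alpha,2\}$, and let $s^*$ maximize $Y$. If $a>1$, the gradient vanishes at $s^*$. So in all cases, with probability at least $1/2$, we have $Y(s^*)-Y(s)\le C\dist(s,s^*)^a$ for all $s$. By stationarity and Fubini's theorem, for each $s$ and $0<r\le1$,
\[
\PP\bigl(\max Y-Y(s)\le r\bigr)=\EE\operatorname{vol}\{s':\max Y-Y(s')\le r\}\ge cr^{k/a}.
\]
By \eqref{eq:CW} with $\omega=0$ and \eqref{eq:half}, $\Lambda_m\le Cm^{-a/k}$ for large $m$, uniformly in the locations. Apply Theorem~\ref{thm:main}, and let $\varepsilon\downarrow0$ and $a\uparrow\min\{\alpha,2\}$.

\emph{Lower bound.} Fix $0<\varepsilon\le1$ and put $M=2m$. Take as locations the grid $(\ell^{-1}\ZZ/\ZZ)^k$, and let $r>\lambda(1/M)$. Since $R_m\ge\lambda(1/M)/2$, it suffices to bound every such $r$ from below. We make two choices of $\ell$.

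First let $\ell$ be minimal with $\ell^k>\lceil M^{1+\varepsilon}\rceil$. The characters of the grid diagonalize the covariance matrix. Its eigenvalues are $\ell^k\sum_\nu|\nu|^{-2\alpha-k}$, where $\nu\ne0$ runs over a residue class modulo $\ell$. Each class meets $\{1,\dots,\ell\}^k$, so all eigenvalues are at least $c\ell^{-2\alpha}$. Hence each $t_i$ is at distance at least $c\ell^{-\alpha}$ from the affine hull of the others. The set $J$ in Lemma~\ref{lm:interp} omits some index, so
\[
r\ge c\ell^{-\alpha}\ge cm^{-(1+\varepsilon)\alpha/k}.
\]

Next let $\ell$ be minimal with $\ell^k\ge(2M^2)^{(1+\varepsilon)^2}$. The terms with $|\nu|=1$ show that the grid is $(c/\ell)$-separated. Theorem~\ref{thm:entropy} gives
\[
r\ge c/\ell\ge cm^{-2(1+\varepsilon)^2/k}.
\]
Since $\varepsilon$ is arbitrary, the two bounds prove the claim.
\end{proof}

\subsection{Sharpness}

\begin{example}[The factor $1/\varepsilon$ is necessary]
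Fix $0<\varepsilon\le1$, and let $X$ be standard Gaussian in dimension $d=\lceil m^{1+2\varepsilon}\rceil$. We claim that, if $N=O(m^{1+\varepsilon})$, then
\[
R_N\ge\frac{\Lambda_m}{5\varepsilon}\qquad\text{for all large } m .
\]

With probability at least $1/2$ we have $\max_{j\ne1}X_j\le\sqrt{2\log d}$. Independently, $X_1\ge(1-o(1))\sqrt{2\log m}$ with probability $2/m$. Since $\sqrt{1+2\varepsilon}-1<\varepsilon$, it follows that $\Lambda_m\le\lambda(1/m)\le\varepsilon\sqrt{2\log m}$ for large $m$.

Now let $L$ have rank at most $N<d$. Call $j$ \emph{exposed} if it is the unique maximizer of $c^\tau_i+X_i$ over $i\in\tau$, for some $\tau$ as in Lemma~\ref{lm:circuit}. Almost surely every such $\tau$ contains an exposed index, so at most $N$ indices are not exposed. If $j$ is exposed and $e_j$ is the $j$-th unit vector, then $\dtr(X+se_j,L)\ge s$ for all $s>0$.

Take $s=\frac12\sqrt{\log d}$, and let $U$ be uniform on $[d]$ and independent of $X$. The density of $X+se_U$ relative to $\gamma$ is $d^{-1}\sum_je^{sx_j-s^2/2}$. Its variance is $(e^{s^2}-1)/d\to0$, so the two laws are at total variation distance $o(1)$. Hence $\PP(\dtr(X,L)\ge s)\ge1-N/d-o(1)$, uniformly in $L$. This gives $R_N\ge\frac13\sqrt{\log m}$ for large $m$ and proves the claim.

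In particular, no universal constant $A$ satisfies $R_{Am}\le A\Lambda_m$ for all Gaussian vectors.
\end{example}

\begin{example}[The exponent $2$ for clustering is necessary]
Let $X_i=t_i\xi$, where $t_i=i/d$ and $\xi$ is standard normal. With $\omega_i=-t_i^2/2$ we have $\Delta_i(X+\omega)\le(\xi-t_i)^2/2$. So $\Lambda_m\le Cm^{-2}$ for $m\ge2$, and Theorem~\ref{thm:main} gives $R_m\le P_m\le m^{-2+o(1)}$, uniformly in $d$. On the other hand, if $d=2n$, every partition into at most $n$ blocks has a block with at least two elements, so $Q_n\ge\EE|\xi|/(2n)$. Thus the exponent $2$ in Theorem~\ref{thm:classical} cannot be lowered.

Here $K_2=0$, whereas Theorems~\ref{thm:lower} and \ref{thm:entropy} give $R_m>0$ whenever $d>8m^2$. So the comparison between $K_n$ and $R_m$ has no converse.
\end{example}

\begin{example}[The upper bound fails for general distributions]
This example is adapted from the comparison of matrix ranks in \cite{DSS}. Let $X$ be uniform on $\{-e_1,\dots,-e_d\}$. It lies on the Stiefel tropical linear space of the $2\times d$ zero matrix, so $\Lambda_2=S_2=0$. We claim that $P_N\ge\frac12(1-2^N/d)$.

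Let $J$ be the set of $j$ with $\dtr(-e_j,\tconv(v^1,\dots,v^N))<1/2$. For $j\in J$ choose $y^j=\max_a(b^j_a\mathbf 1+v^a)$ with $0\le-e_j-y^j<1/2$ in every coordinate. Put
\[
A_j=\{a:b^j_a+v^a_l>-1/2\text{ for some } l\}.
\]
For distinct $i,j\in J$, choose $a$ with $b^j_a+v^a_i>-1/2$, so that $a\in A_j$. Since $b^i_a+v^a_i\le-1$, we have $b^i_a<b^j_a-1/2$. As $y^j\le0$, this gives $a\notin A_i$. So the sets $A_j$ are distinct and $|J|\le2^N$, which proves the claim.

The law of $X$ is a mixture of $d$ degenerate Gaussians. Hence some dependence on the number of components is necessary in the bound for polytopes in Corollary~\ref{cor:mixture}.
\end{example}

\section{Discussion}

For a Gaussian distribution, the error of tropical PCA is governed by how often each coordinate can be nearly maximal under one common shift. If every coordinate can be within $r$ of the maximum with probability $1/M$, then $O(M^{1+\varepsilon}/\varepsilon)$ vertices give error $O(r/\varepsilon)$. If this is impossible, then every tropical linear space of rank at most $M/2$ has error at least $r/2$.

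Theorem~\ref{thm:classical} limits what tropical PCA can gain on a single Gaussian population, since a classical affine space of slightly larger dimension fits nearly as well. A substantial gain in reconstruction error must therefore come from non-Gaussian structure, such as the branching in the last example.

Three questions remain. The first is to describe the exact best-fit spaces for a general covariance. The second is whether $P_{Cm}\le CR_m$ holds for all Gaussian vectors; Section~\ref{sec:rates} shows that this cannot be proved through $\Lambda_m$. The third is whether Theorem~\ref{thm:main} extends to log-concave distributions. The lower bound does, but our proof of the upper bound relies on Gaussian rotation invariance.

\end{document}
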